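# Online Active Learning on Randomly Ordered Separable Streams: The Asymptotically Optimal Constant Is 1/16

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the mistake bounds of Passive-Aggressive Active (PAA) learning can be improved when the data arrive in random order. Consider $T$ binary examples of unrestricted dimension, separable with margin $\gamma$ in a ball of radius $R$, and a budget of $Q$ labels. With $D=R^2/\gamma^2$, the PAA analysis gives about $DT/Q$ expected mistakes. Letting first $T$ and then $Q$ tend to infinity, we prove that the minimax coefficient of $T/Q$ lies between $k/4$ and $D/16$, where $k=\lfloor(\sqrt D-1)^2/4\rfloor$. For large $D$, the guarantee can thus be improved by a factor of 16 and no further. The upper bound comes from a new stratified sampler, which is not computationally efficient. We also show that for learners which, like PAA, discard unqueried instances and use only inner products, the optimal coefficient is exactly $k/e$ for every $D$.

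**Keywords** Online learning · Active learning · Passive-aggressive · Minimax lower bounds · Stratified sampling

## 1 Introduction

An online active learner predicts the label of every incoming instance but asks for only a few of the true labels. Lu, Zhao and Hoi (2016) proposed the PAA algorithms for this task, combining margin-based random queries with Passive-Aggressive (PA) updates. On separable data, their Theorem 4 gives about $DT/Q$ mistakes from $Q$ labels.

That guarantee holds for every ordering of the data, whereas their experiments use random permutations. In this setting they report that active querying beats random querying, and they suggest that labels should be requested early. This raises two questions. What is the best guarantee on a randomly permuted data set? Can it be reached within their framework, in which the learner does not change on a round without a query?

We answer both questions for separable binary data of unrestricted dimension, in the limit $T\to\infty$ followed by $Q\to\infty$. Call a learner *query-driven* if it forgets unqueried instances and uses only inner products. Throughout, $k=\lfloor(\sqrt D-1)^2/4\rfloor$, so that $k\sim D/4$ for large $D$.

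| Learner | Worst-case coefficient of $T/Q$ | Source |
|---|---|---|
| PAA | at most $D$ | Lu et al. (2016) |
| Query times independent of the data | at least $(\lfloor D\rfloor-1)/(2e)$ | Proposition 1 |
| Best query-driven learner | exactly $k/e$ | Theorem 3 |
| Best learner | between $k/4$ and $D/16$ | Theorems 1 and 2 |

The two bounds in the last row differ by $O(\sqrt D)$. For large $D$, query-driven learners lose a factor of $4/e$ against the optimum, and data-independent querying loses at least a further factor of 2.

The main difficulty is the upper bound $D/16$. After a cheap initial stage, the remaining errors form a few rare groups. Independent sampling misses a group of probability $m/Q$ with probability about $e^{-m}$. Sampling the group as a single stratum reduces this to $1-m$ when $m\le1$. However, the learner does not know the groups, and the candidates overlap. We form strata by repeatedly splitting the data along the nearest hypothesis that keeps a margin on it. A geometric inequality then shows that whenever a true group is split, the norm of the target pays for the resulting loss.

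Section 2 discusses earlier work. Section 3 gives the model and the lower bound, Section 4 the asymptotically matching algorithm, and Section 5 the query-driven case. Section 6 concludes.

## 2 Related work

### 2.1 Online active learning

Trade-offs between mistakes and labels go back to Helmbold and Panizza (1997). Cesa-Bianchi et al. (2006) analysed margin-based sampling for the Perceptron, and Lu et al. (2016) did so for the PA updates of Crammer et al. (2006). Hanneke and Yang (2021) study the trade-off for general classes on i.i.d. streams. Raj and Bach (2022) prove convergence rates for uncertainty sampling under a margin. Cui et al. (2026) optimize query schedules down to constants, for Gaussian instances and a fixed update rule. We know of no earlier work that determines the leading constant over all learners and all randomly ordered separable data sets.

### 2.2 Distribution-free active learning

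Hanneke and Yang (2015) show that distribution-free active learning is governed by the star number. When that number is infinite, error $\varepsilon$ requires order $1/\varepsilon$ labels. Our lower bounds use such a star, in the standard margin embedding of singletons (Forster et al. 2003). The factor $1/e$ is familiar from passive lower bounds (Devroye and Lugosi 1995).

Several ingredients of the upper bounds are borrowed. Sampling along a cluster tree appears in Dasgupta and Hsu (2008). Measuring progress by the minimum-norm consistent vector is classical (Li and Long 2002). Our first stage is an energy-increment argument in the style of Frieze and Kannan (1999). We also use the $k$-means bound of Biau et al. (2008) and the pool-to-stream reduction of Sabato and Hess (2016).

## 3 A lower bound for online active learning

### 3.1 Problem formulation and background review

A data set is a multiset of $T$ examples $(x,y)\in\ell_2\times\{-1,+1\}$. After scaling, $\|x\|\le1$, and some $w^*$ with $\|w^*\|^2\le D$ satisfies $y\,w^*\cdot x\ge1$ on every example. Here $D\ge1$.

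The examples arrive in uniformly random order. On each round the learner sees the instance, predicts its label, and may then query it. The learner knows $D,T,Q$, may randomize, and never makes more than $Q$ queries. Mistakes are counted on all rounds.

Let $\mathcal M(T,Q)$ be the minimax expected number of mistakes, and define

$$\underline\kappa(D)=\liminf_{Q\to\infty}\liminf_{T\to\infty}\frac QT\mathcal M(T,Q),\qquad \overline\kappa(D)=\limsup_{Q\to\infty}\limsup_{T\to\infty}\frac QT\mathcal M(T,Q).$$

Theorem 4 of Lu et al. (2016) queries with probability at most $\delta/(1+\delta)$ and bounds the expected mistakes by $D(\delta/4+1/\delta+1)$. Taking $\delta/(1+\delta)$ slightly below $Q/T$ gives the coefficient $D$.

### 3.2 Analysis of the lower bound

For $k\ge1$, let $e_0,e_1,\dots$ be orthonormal and put

$$\beta^2=\frac1{1+2\sqrt k},\qquad x^{j}=\beta e_0+\sqrt{1-\beta^2}\,e_j. \tag{1}$$

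Given a set $I$ of $k$ indices, label $x^j$ negative if $j\in I$ and positive otherwise. These labels have margin 1 under

$$w^*=\frac{e_0}\beta-\frac2{\sqrt{1-\beta^2}}\sum_{j\in I}e_j,\qquad \|w^*\|^2=(1+2\sqrt k)^2\le D.$$

**Theorem 1** *If $Q\ge2k$, then $\mathcal M(T,Q)\ge\frac k2\lfloor T/(2Q)\rfloor$. Hence $\underline\kappa(D)\ge k/4$.*

*Proof* Assume $k\ge1$. Take $\lfloor T/(2Q)\rfloor$ copies of each of $x^1,\dots,x^{2Q}$, and fill the remaining places with $(\beta e_0,+1)$. Choose $I$ uniformly among the $k$-subsets of $\{1,\dots,2Q\}$. The sequence of instances is independent of $I$.

At every time at least $Q$ indices are unqueried. Given the history, each of them is negative with the same probability $\pi\le k/Q\le1/2$. Any prediction on such an instance therefore errs with probability at least $\pi$. Summing over rounds, the expected number of mistakes is at least $\lfloor T/(2Q)\rfloor$ times the expected number of negative indices that are never queried.

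The process $\pi$ is a martingale with mean $k/(2Q)$. At least $Q$ indices remain unqueried at the end, so that expected number is at least $k/2$. □

*Remark* A random order is an average of fixed orders. Theorem 1 therefore also applies to the fixed sequences of Lu et al. (2016).

## 4 Stratified Active learning

### 4.1 The Stratified Active learning algorithm

The Stratified Active (SA) algorithm learns during an initial part of the stream and then freezes its classifier. We describe it for i.i.d. draws from the empirical distribution $P$ of the data set. Random permutations are handled in the proof of Theorem 2.

Fix $0<\epsilon\le1/10$ and $\eta>0$ with

$$\eta\le\frac1{3D(D+1)},\qquad D\big(1+(\sqrt{k+1}+1)^2\eta\big)<(1+2\sqrt{k+1})^2. \tag{2}$$

All sufficiently small $\eta$ satisfy (2). Put

$$n=\lceil\epsilon Q\rceil,\qquad Q'=Q-5n,\qquad K=\lceil\epsilon^{-3}\rceil,\qquad N=KQ'.$$

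Asymptotic statements refer to $Q\to\infty$ with $D,\epsilon,\eta$ fixed, and they are uniform in $P$.

**Stage 1: centres.** Query $n$ examples. Let $s_0=1$ and $s_{j+1}=2s_j^2$, and let $\ell$ be the largest index with $s_\ell\le n^{1/4}$. Draw $J$ uniformly from $\{0,\dots,\ell-1\}$. Let $\mathcal C$ be a set of optimal $s_J$-means centres for the vectors $y_ix_i$, chosen inside their convex hull. Let $c_0$ be the shortest vector in $\operatorname{conv}\mathcal C$. For an instance $x$, define

$$h(x)=\operatorname{sign}(c_0\cdot x),\qquad z(x)=h(x)\,x,\qquad u(x)=c(x)-z(x),$$

where $c(x)$ is the centre nearest to $z(x)$. We omit the argument $x$ when it is clear.

- An instance is *regular* if $|u\cdot c'|\le\eta$ for all $c'\in\mathcal C$.
- An *exception* is a regular instance misclassified by $h$.
- Regular instances $x,x'$ are *neighbours* if $u(x)\cdot u(x')>\eta$.

**Stage 2: screening.** Query $n$ more examples. Scan them in order, keeping each exception that is not a neighbour of one already kept. Let $G$ be the set of regular instances with no kept neighbour, and let $S$ be the set of exceptions in $G$.

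**Stage 3: stratified sampling.** We describe this stage for a pool of $N$ fresh instances. Let $U$ consist of the pool points in $G$, with repeated instances treated as distinct points.

The learner maintains a set $F\subseteq U$ of *flagged* points, all of which are queried. Let $w(F)$ be the shortest vector satisfying

$$w\cdot c\ge1+\eta\quad(c\in\mathcal C),\qquad y\,w\cdot x\ge1+\eta\quad(x\in F).$$

The closure $\operatorname{cl}(F)$ is obtained by repeating the following step until nothing changes: flag all neighbours in $U$ of flagged exceptions, and all points of $U$ with $w(F)\cdot u>\eta$.

A vector $v$ is *admissible* if $|v\cdot z|\ge1$ throughout $U$. It *flips* the points with $v\cdot z\le-1$. Admissibility can be checked without labels.

**Algorithm 1** Stratified sampling

1. Set $F=\operatorname{cl}(\emptyset)$ and $V=U\setminus F$.
2. If $V$ is empty, stop. Otherwise begin an *epoch* with $w=w(F)$, and build an ordered binary tree with root $V$.
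   - A node with at most $K$ points is a leaf.
   - For a larger node, take the admissible $v$ nearest to $w$ among those that flip some but not all of its points. The flipped points form the left child and the others form the right child.
   - If no such $v$ exists, split the node into two arbitrary nonempty parts.
3. Process the leaves $B$ from left to right.
   - Remove $B$ from $V$. With probability $|B|/K$, query a uniformly drawn point $x\in B$.
   - If $x$ is an exception, set $F=\operatorname{cl}(F\cup\{x\})$, remove $F$ from $V$, and go to step 2.

Stage 3 is aborted if it would exceed $Q-3n$ queries.

**Stage 4: correction.** Let $H$ consist of the complement of $G$ and all neighbours of the members of $S$ queried in Stage 3. Run PA on the next $n$ examples in $H$, waiting at most $Q^3$ rounds for them, and select one of its first $n$ hypotheses uniformly. The final classifier uses this hypothesis on $H$ and uses $h$ elsewhere.

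### 4.2 Analysis of mistake bounds for the SA algorithm

We begin with three lemmas. The first describes the geometry produced by Stage 1, and the second controls Stage 2. Both are proved in Appendix 1.

**Lemma 1** *(a) Every $c\in\operatorname{conv}\mathcal C$ has $w^*\cdot c\ge1$ and $\|c\|^2\ge1/D$. Every regular instance has $\|u\|^2\le1-1/D+2\eta\le1$. Every exception has $w^*\cdot u\ge2$ and is its own neighbour. A set of pairwise non-neighbouring exceptions has at most $k$ members.*

*(b) Let $\lambda=P(\text{not regular})+\|\mathbb E_P[uu^\top\mathbb I_{\rm regular}]\|_{\rm op}$. Then $\mathbb E\lambda\to0$.*

**Lemma 2** *Fix a set of exceptions. Scan $n'>k$ independent examples, keeping each member of the set that has no kept neighbour. Let $p$ be the probability of the members of the set that have no kept neighbour at the end. Then $(\mathbb Ep^2)^{1/2}\le(k+2)/n'$.*

The third lemma is the central inequality. It will be applied to a group of exceptions divided among $s+1$ leaves, indexed backwards in time. Its proof is in Appendix 2.

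**Lemma 3** *Let $z_0,\dots,z_s$ lie in the unit ball, and suppose that all their convex combinations have squared norm at least $1/t$. Let $r_1,\dots,r_s\ge t$. For each $i\ge1$ with $r_i<2$, suppose that there are vectors $\Delta_i$ and $\Delta_{ij}$ $(j<i)$, of squared norm at most $r_i$, such that*

$$\Delta_i\cdot z_j\ge1\ \ (j\le i),\qquad \Delta_{ij}\cdot z_i\ge1,\qquad(\Delta_i-\Delta_{ij})\cdot z_j\ge1\ \ (j<i).$$

*Then, for all $m_0,\dots,m_s\in[0,1]$,*

$$4\Big(\sum_{i=0}^s m_i\Big)\prod_{i=0}^s(1-m_i)\ \le\ t\prod_{i=1}^s(1-m_i)+\sum_{i=1}^s r_im_i\prod_{j>i}(1-m_j).$$

We can now bound the number of exceptions that Algorithm 1 overlooks.

**Lemma 4** *Fix the pool and run Algorithm 1 without aborting. The number $Y$ of exceptions in $U$ that are never flagged satisfies $\mathbb EY\le K(1+\eta)^2D/16$.*

*Proof* The vector $\bar w=(1+\eta)w^*$ satisfies all the constraints defining $w(F)$. If $w$ is the shortest vector in a convex set containing $w'$, then

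$$\|w'\|^2\ge\|w\|^2+\|w'-w\|^2. \tag{3}$$

When $F$ is closed, every unflagged point has $w(F)\cdot u\le\eta$, and hence $w(F)\cdot z\ge1$. So $w(F)$ is admissible and flips exactly the flagged exceptions.

Consider the connected components of the neighbour graph on the exceptions in $U$. There are at most $k$, and a closed $F$ contains each of them entirely or not at all. For a component $C$, put

$$m_C=|C|/K,\qquad 1/t_C=\min\{\|\bar z\|^2:\bar z\in\operatorname{conv}z(C)\}.$$

Note that $t_C\ge1$. In an epoch in which $C$ is unflagged, define its *price*

$$r_C=\tfrac14\min_{x\in C}\|w(\operatorname{cl}(F\cup\{x\}))-w\|^2.$$

Let $w'$ be the vector attaining this minimum. Since $(w-w')\cdot z\ge2$ on $C$, we have $r_C\ge t_C$.

Suppose $w'$ also flips an unflagged point outside $C$. Let $u'$ belong to that point and $u$ to a point of $C$. These points are non-neighbouring exceptions, so $\|u+u'\|^2\le2$ by Lemma 1 and (2). Also $(w'-w)\cdot(u+u')\ge4$, which gives $r_C\ge2$. Consequently,

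$$r_C<2\ \Longrightarrow\ \text{the unflagged points flipped by }w'\text{ are exactly }C. \tag{4}$$

*Step 1: payments.* Let $X_C$ be the current price of $C$ if step 3 draws a point of $C$. Let $X_C=t_C$ if $C$ is never flagged, and $X_C=0$ otherwise. We claim that

$$4\sum_CX_C\le\|\bar w\|^2. \tag{5}$$

By (3), a draw from $C$ increases $\|w\|^2$ by at least $4r_C$. It therefore suffices, again by (3), to show that the final $w$ satisfies $\|\bar w-w\|^2\ge4\tau$, where $\tau$ is the sum of $t_C$ over the unflagged components.

For each such component, average $z,c,u$ with the weights attaining $1/t_C$. Then

$$\|\bar u_C\|^2=\|\bar z_C\|^2-\|\bar c_C\|^2+2\bar u_C\cdot\bar c_C\le1/t_C-1/D+2\eta,$$

and $\bar u_C\cdot\bar u_{C'}\le\eta$ for $C\ne C'$. Thus $g=\sum t_C\bar u_C$ satisfies

$$\|g\|^2\le\tau+\big((k+1)\eta-1/D\big)\sum t_C^2\le\tau.$$

Every unflagged exception has $(\bar w-w)\cdot u\ge2$, so $(\bar w-w)\cdot g\ge2\tau$. Cauchy–Schwarz now proves (5).

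*Step 2: each component pays for its loss.* We show that

$$\mathbb EX_C\ge4m_C\Pr(C\text{ is never flagged}). \tag{6}$$

Fix $C$ and drop its subscript. Consider the modified process in which each draw is conditioned on avoiding $C$. Stop it if this is impossible or if $C$ becomes flagged. Let $\mathcal E$ be the event that it runs to the end with $C$ unflagged.

Let $B_s,\dots,B_0$, in order of time, be the leaves meeting $C$ that this process handles. Let $r_i$ be the price in the epoch of $B_i$, and put

$$m_i=|B_i\cap C|/K,\qquad \Pi=\prod_i(1-m_i),\qquad P_i=m_i\prod_{j>i}(1-m_j).$$

In the original process, the draw from $B_i$ hits $C$ with conditional probability $m_i$. Taking likelihood ratios, the left side of (6) minus its right side equals the expectation, under the modified process, of

$$\sum_iP_ir_i+(t-4m)\,\Pi\,\mathbb I_{\mathcal E}. \tag{7}$$

We prove that (7) is nonnegative on every path. This is clear outside $\mathcal E$. On $\mathcal E$ we have $\sum_i m_i=m$, and there are two cases.

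*Case 1: the parent of some $B_i$ is contained in $C$.* The leaves below this parent are consecutive, and the modified process draws nothing from them. All of them are therefore processed in the same epoch. Two of them are siblings, and their $m_j$ have a sum $\mu\in(1,2]$. Hence

$$\Pi\le(1-\mu/2)^2e^{\mu-m}\le\tfrac14e^{1-m},$$

and $4m\Pi\le1$. Since $\sum_iP_i+\Pi=1$ and $r_i\ge t\ge1$, expression (7) is nonnegative.

*Case 2: no such parent is contained in $C$.* Choose $x_i\in B_i\cap C$ and put $z_i=z(x_i)$. Suppose $i\ge1$ and $r_i<2$, and let $w,w'$ refer to the epoch of $B_i$.

For $j<i$, the point $x_j$ lies in a leaf to the right of $B_i$ in that epoch's tree. The lowest common ancestor of the two leaves contains the parent of $B_i$, so it meets both $C$ and its complement. By (4), $w'$ flips some but not all of its points. This ancestor was therefore split by an admissible $v$ with $\|v-w\|\le\|w'-w\|$, which flips $x_i$ and does not flip $x_j$.

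The vectors $\Delta_i=(w-w')/2$ and $\Delta_{ij}=(w-v)/2$ now satisfy the hypotheses of Lemma 3. That lemma and $r_0\ge t$ give

$$4m\Pi\le t(\Pi+P_0)+\sum_{i\ge1}P_ir_i\le t\Pi+\sum_{i\ge0}P_ir_i.$$

This proves (6). Summing (6) over components and applying (5) gives $16\,\mathbb EY/K\le\|\bar w\|^2$. □

**Theorem 2** *For every $D\ge1$, $\overline\kappa(D)\le D/16$. Together with Theorem 1,*

$$\frac D{16}-\frac{\sqrt D}8-\frac3{16}\le\underline\kappa(D)\le\overline\kappa(D)\le\frac D{16}.$$

*Proof* Lemma 2 gives $(\mathbb E[P(S)^2])^{1/2}\le(k+2)/n$. In particular, the number $\nu$ of pool points in $S$ has bounded expectation.

*Step 1: the budget.* The conditional means of the draws in step 3 sum to at most $N/K=Q'$. By Chebyshev's inequality for martingales, the number of draws exceeds $Q'+n$ with probability at most $Q'/n^2$.

Next we count flagged points. The vectors $w(F)$ computed during a run have squared norm at most $4D$, and (3) holds for each earlier and later pair. They are therefore covered by $1+16D/\eta^2$ balls of radius $\eta/2$ centred at some of these vectors. Every flagged point thus satisfies $g\cdot u>\eta/2$, where $g$ is one of these centres or is $u(x')$ for an exception $x'\in U$.

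Each such $g$ accounts for at most $16DN\|\hat\Sigma\|_{\rm op}/\eta^2$ points, where $\hat\Sigma=N^{-1}\sum_Uuu^\top$. A variance bound in Hilbert–Schmidt norm gives $\mathbb E\|\hat\Sigma\|_{\rm op}\le\mathbb E\lambda+N^{-1/2}\to0$. Hence $|F|/Q\to0$ in probability, and the event $\mathcal A$ that Stage 3 is aborted has vanishing probability. By Cauchy–Schwarz,

$$\mathbb E[P(S)\mathbb I_{\mathcal A}]=o(1/Q). \tag{8}$$

*Step 2: the error on $H$.* The neighbours of any one instance have probability at most $\lambda/\eta^2$. Thus $P(H)\le\lambda+(k+\nu)\lambda/\eta^2$, which tends to zero in probability and therefore $\mathbb EP(H)\to0$.

PA makes at most $D$ mistakes on separable data (Crammer et al. 2006). A uniformly selected hypothesis therefore has expected error at most $D/n$ conditionally on $H$. By Markov's inequality, the waiting time is exceeded with probability at most $n/(Q^3P(H))$. The total contribution of $H$ is at most

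$$\mathbb EP(H)\,D/n+n/Q^3=o(1/Q).$$

*Step 3: the error outside $H$.* This error is $P(S\setminus H)$. For the analysis, apply the scan of Lemma 2 to $S$ and the first $N_0=\lceil\epsilon N\rceil$ pool points. Call the kept points $x_l$; there are at most $k$. Let $S_l$ consist of the members of $S$ whose first kept neighbour is $x_l$. Let $Y_l$ count the remaining $N_1=N-N_0$ pool points that lie in $S_l$.

Suppose Stage 3 is not aborted. If $x_l$ is flagged, then $S_l\subseteq H$. If it is not, the $Y_l$ points belong to its component and are unflagged too. Therefore

$$P(S\setminus H)\le P\Big(S\setminus\bigcup_lS_l\Big)+\frac Y{N_1}+\sum_l\Big|P(S_l)-\frac{Y_l}{N_1}\Big|.$$

Each $Y_l$ is conditionally binomial, so the last sum has expectation at most $(k\,\mathbb EP(S)/N_1)^{1/2}$. Lemmas 2 and 4, together with (8), give

$$\mathbb EP(S\setminus H)\le\frac{k+2}{N_0}+\frac{K(1+\eta)^2D}{16N_1}+\frac{k+2}{\sqrt{nN_1}}+o(1/Q).$$

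By the choice of $K$, the expected error of the final classifier is at most

$$\frac1Q\left(\frac{(1+\eta)^2D}{16(1-\epsilon)(1-5\epsilon)}+O\big(\epsilon(k+2)\big)+o(1)\right). \tag{9}$$

*Step 4: from pools to permutations.* Sabato and Hess (2016, Sect. 4) prove the following. Take any permutation-invariant algorithm that makes $q$ queries in an i.i.d. pool of size $N$, where $2\le q<N$. There is a stream algorithm that makes $q$ queries, returns an identically distributed set of queried examples, and observes at most $N^2(eN/(q-1))^{q-1}$ instances in expectation.

Shuffle our pool and pad Stage 3 to exactly $q=Q-3n$ queries. Padding can only enlarge $H$, and the bound in Step 2 still holds. Since $H$ depends on the pool only through the queried examples, the reduction applies. Truncate it at $Q^2$ times the stated expectation, which adds at most $Q^{-2}$ to the error.

Learning now ends within a number $L$ of rounds that does not depend on $T$ or $P$. The first $L$ examples of a random permutation are within total variation distance $L^2/T$ of independent draws from $P$. The expected number of mistakes is thus at most $L+L^2$ plus $T$ times (9). Let $T\to\infty$, then $Q\to\infty$, and finally $\epsilon,\eta\to0$. □

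## 5 Extension to query-driven learners

### 5.1 Problem formulation

A learner is *query-driven* if its decisions on round $t$ depend only on:

- $t$ and its random bits;
- the times and labels of its earlier queries;
- the inner products among the queried instances and the current instance.

This class contains the PAA algorithms, including versions with a time-varying parameter. It also contains the first- and second-order samplers of Cesa-Bianchi et al. (2006).

### 5.2 Analysis of mistake bounds for query-driven learners

**Theorem 3** *For every $D\ge1$, when the minimax value is taken over query-driven learners, both $\underline\kappa(D)$ and $\overline\kappa(D)$ equal $k/e$.*

*Proof* For the lower bound, assume $k\ge1$ and $Q>2k$, and use the instances (1) with $I=\{1,\dots,k\}$. On each round, independently, present each negative instance with probability $1/Q$. With the remaining probability, present a positive instance with a fresh index. Up to renaming indices, which preserves inner products, this is a mixture of random permutations of separable data sets.

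Call a negative instance *hidden* until it is queried. The learner cannot distinguish a hidden instance from a fresh one, and a fresh one appears with probability $1-k/Q\ge k/Q$. Its mistake probability on each round is therefore at least $1/Q$ times the number of hidden instances.

Each query reveals a given hidden instance with conditional probability at most $1/(Q-k)$. The expected number of mistakes is thus at least

$$\frac{kT}Q\Big(1-\frac1{Q-k}\Big)^Q,$$

which gives the coefficient $k/e$.

For the upper bound, keep Stages 1, 2 and 4 of SA, all of which are query-driven. Replace Stage 3 by two batches:

1. Query the next $Q'$ instances.
2. Among the following $N_0=\lceil Q/\epsilon\rceil$ instances, query those that neighbour a member of $S$ found in the first batch. Abort if more than $n$ such queries are needed.

The number of members of $S$ in the two batches has bounded expectation, and each has neighbours of probability at most $\lambda/\eta^2$. So the probability of aborting vanishes, and (8) and Step 2 of Theorem 2 remain valid.

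Form $x_l$ and $S_l$ as in Step 3, now using the second batch. Given Stages 1 and 2, they are independent of the first batch. If the first batch meets $S_l$ and there is no abort, then $x_l$ is queried and $S_l\subseteq H$. Hence

$$\mathbb EP(S\setminus H)\le\frac{k+2}{N_0}+k\max_{0\le p\le1}p(1-p)^{Q'}+o(1/Q)\le\frac{\epsilon(k+2)}Q+\frac k{eQ'}+o(1/Q).$$

Pass to random permutations as before, and let $\epsilon\to0$. □

For comparison, we record the standard lower bound for learners that do not select their queries.

**Proposition 1** *If $Q\ge D$ and the query times are independent of the data, the worst-case expected number of mistakes is at least $(\lfloor D\rfloor-1)\frac T{2Q}(1-1/Q)^Q$.*

*Proof* Give $e_1,\dots,e_{\lfloor D\rfloor-1}$ independent fair labels. On each round, present each of them with probability $1/Q$, and otherwise present $(e_0,+1)$. The data are separable with $\|w^*\|^2=\lfloor D\rfloor$. At any time, a given $e_i$ is unqueried with probability at least $(1-1/Q)^Q$. In that event, any prediction on it errs with probability $1/2$. □

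## 6 Conclusions

On long, randomly ordered separable streams with a large label budget, the optimal coefficient of $T/Q$ is $D/16-O(\sqrt D)$. Query-driven learners attain exactly $k/e$. For large $D$, the PAA guarantee can therefore be improved by a factor of $4e$ while still discarding unqueried instances, and by a factor of 16 in general.

The upper bounds are information-theoretic. They need random order and a budget that is very large in terms of $D$. Theorem 2 also uses a learning period exponential in $Q$. We have not determined whether an efficient learner attains $1/16$, nor the exact unrestricted coefficient for each fixed $D$.

## Appendix 1: Proofs of Lemmas 1 and 2

*Proof of Lemma 1* (a) Every $c\in\operatorname{conv}\mathcal C$ is a convex combination of vectors $y_ix_i$. Hence $w^*\cdot c\ge1$ and $\|c\|^2\ge1/D$. For a regular instance,

$$\|u\|^2=\|z\|^2-\|c\|^2+2u\cdot c\le1-\|c_0\|^2+2\eta.$$

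An exception has $w^*\cdot z\le-1$. Thus $w^*\cdot u\ge2$ and $\|u\|^2\ge4/D>\eta$.

Given $s$ pairwise non-neighbouring exceptions, put $g=c_0+s^{-1/2}\sum_iu_i$. Then

$$w^*\cdot g\ge1+2\sqrt s,\qquad\|g\|^2\le1+(\sqrt s+1)^2\eta.$$

For $s=k+1$, this contradicts (2).

(b) Let $W(\mathcal C)=\mathbb E_P\min_{c\in\mathcal C}\|yx-c\|^2$, and let $W_s^*\in[0,1]$ be the infimum of this quantity over sets of $s$ centres. Biau et al. (2008, Theorem 2.1) show that, in the unit ball of a separable Hilbert space, empirically optimal $s$-means centres from $n$ samples satisfy $\mathbb EW-W_s^*\le12s/\sqrt n$.

Put $\Gamma=W(\mathcal C)-W^*_{s_{J+1}}$. Averaging over $J$ and telescoping gives

$$\mathbb E\Gamma\le12n^{-1/4}+1/\ell\to0.$$

Let $\tilde u$ be the centre nearest to $yx$, minus $yx$. Take at most $s_J$ vectors $g_j$ in the unit ball. For $\theta\ge0$, the set $\{c\pm\theta g_j\}$ has at most $s_{J+1}$ points, and its distortion is at most

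$$W(\mathcal C)-2\theta\,\mathbb E_P\max_j|\tilde u\cdot g_j|+\theta^2.$$

Optimizing $\theta$ gives $\mathbb E_P\max_j|\tilde u\cdot g_j|\le\sqrt\Gamma$.

Apply this with the centres as the $g_j$. Outside an event of probability $\sqrt\Gamma/\eta$, we have $|\tilde u\cdot c|\le\eta$ for all centres. In that case $c_0\cdot yx\ge\|c_0\|^2-\eta>0$. Hence $h(x)=y$, $u=\tilde u$, and $x$ is regular.

Now apply it with a single unit vector $g$. Since $\|u\|\le1$ on regular instances,

$$\mathbb E_P[(u\cdot g)^2\mathbb I_{\rm regular}]\le\sqrt\Gamma+\sqrt\Gamma/\eta.$$

Thus $\lambda\le(1+2/\eta)\sqrt\Gamma$. □

*Proof of Lemma 2* At most $k$ examples are kept. If $p>a$, then every step of the scan kept an example with conditional probability greater than $a$. Hence $\Pr(p>a)\le\Pr(\mathrm{Bin}(n',a)\le k)$. The right side is the tail of the $\mathrm{Beta}(k+1,n'-k)$ distribution, whose second moment is $(k+1)(k+2)/((n'+1)(n'+2))$. □

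## Appendix 2: Proof of Lemma 3

*Proof* The left side of the claimed inequality is at most $4/e$, and the right side is an average of numbers at least $t$. We may therefore assume $1\le t\le4/e$. We may also assume that every $m_i<1$, since otherwise the left side vanishes. Define

$$E_0=1,\qquad E_i=\frac{E_{i-1}}{1-m_i},\qquad R_i=E_i-E_{i-1}=m_iE_i,\qquad d_i=\sum_{j=1}^im_j.$$

Since $4(m_0+d_s)(1-m_0)\le(1+d_s)^2$, it suffices to prove

$$(1+d_s)^2\le t+\sum_{i=1}^sR_ir_i. \tag{10}$$

Put $\sigma=1-1/t$ and $W_i=E_i-\frac13$. Define

$$v_i=\frac1{W_i}\Big(\frac23z_0+\sum_{j=1}^iR_jz_j\Big),\qquad\omega_i=1-2z_i\cdot v_{i-1}+\|v_{i-1}\|^2\ge0.$$

Each $v_i$ is a convex combination of $z_0,\dots,z_i$.

*Step 1: two bounds on the price.* We claim that

$$r_i\ge\tfrac43,\qquad r_i+\omega_i\ge2. \tag{11}$$

Both are clear if $r_i\ge2$. Otherwise, the hypotheses and Cauchy–Schwarz give

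$$6\le2\Delta_i\cdot(z_i+z_0)+\Delta_{i0}\cdot(2z_i-z_0)\le\sqrt{3r_i}\,\big(2\|z_i+z_0\|^2+\|2z_i-z_0\|^2\big)^{1/2}\le\sqrt{27r_i}.$$

This is the first bound.

For the second, put $p=1-\omega_i$. There is nothing to prove if $p\le0$. If $p>0$, then for every $j<i$,

$$1+p\le\Delta_{ij}\cdot(z_i-pz_j)+p\,\Delta_i\cdot z_j\le\sqrt{r_i}\,\|z_i-pz_j\|+p\,\Delta_i\cdot z_j.$$

Average over $j$ with the weights of $v_{i-1}$, and put $X=1+p^2-2p\,z_i\cdot v_{i-1}$. Jensen's inequality and Cauchy–Schwarz give

$$1+p\le\sqrt{r_i}\big(\sqrt X+p\|v_{i-1}\|\big)\le\sqrt{r_i(1+p)\big(X+p\|v_{i-1}\|^2\big)}.$$

By the choice of $p$, we have $X+p\|v_{i-1}\|^2=1$. Thus $r_i\ge1+p=2-\omega_i$.

*Step 2: a variance bound.* Let $\theta_i=W_{i-1}/W_i$. Expanding $v_i=\theta_iv_{i-1}+(1-\theta_i)z_i$ gives

$$W_i(1-\|v_i\|^2)\ge W_{i-1}(1-\|v_{i-1}\|^2)+R_i\theta_i\omega_i.$$

Since $\|v_s\|^2\ge1/t$, summing yields $\sum_iR_i\theta_i\omega_i\le W_s\sigma$. By (11),

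$$r_i+\theta_i\omega_i\ge2\theta_i+\tfrac43(1-\theta_i)=2-\frac{2R_i}{3E_i-1}.$$

Consequently,

$$\sum_iR_ir_i\ge\sum_i\Big(2R_i-\frac{2R_i^2}{3E_i-1}\Big)-W_s\sigma. \tag{12}$$

*Step 3: comparison with the masses.* Write $a=E_{i-1}$, $b=E_i$ and $m=m_i=(b-a)/b$. From $d_{i-1}\le\ln a\le(a-1/a)/2$, we get

$$(1+d_i)^2-(1+d_{i-1})^2\le2am-m\frac{(a-1)^2}a+m^2.$$

The $i$th summand on the right of (12) exceeds this increment by at least

$$m\frac{(a-1)^2}a+m^2(b-1)\frac{4b-1}{3b-1}\ \ge\ \frac mb\Big[(a-1)^2+\frac43(b-1)(b-a)\Big]\ \ge\ \frac89R_i\Big(1-\frac1{E_i}\Big)^2.$$

The last step holds because the bracket equals $\big(a-1-\frac23(b-1)\big)^2+\frac89(b-1)^2$.

Now use $t-1=t\sigma$ and $W_s=\frac23+\sum_iR_i$ to obtain

$$t+\sum_iR_ir_i-(1+d_s)^2\ \ge\ \Big(t-\frac23\Big)\sigma-\sum_iR_i\Big[\sigma-\frac89\Big(1-\frac1{E_i}\Big)^2\Big]. \tag{13}$$

*Step 4: the remaining sum.* Put $\xi=\sqrt{9\sigma/8}$. Since $\sigma\le1-e/4$, we have $\xi<0.61$. The bracket in (13) decreases in $E_i$. Comparing with an integral and substituting $x=1-1/E$, the last sum in (13) is at most

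$$\int_0^\xi\frac{\sigma-\frac89x^2}{(1-x)^2}\,dx=\sigma\sum_{j\ge0}\frac{2\xi^{j+1}}{j+3}\le\sigma\Big[\frac23\xi+\xi^2\Big(\frac12+\frac25\xi+\frac{\xi^2}{3(1-\xi)}\Big)\Big].$$

The inner parenthesis is less than $16/15$ for $\xi<0.61$. Also $\frac23\xi\le\frac16+\frac23\xi^2$. The sum is therefore at most $\sigma\big(\frac16+\frac{39}{20}\sigma\big)$, and the right side of (13) is at least

$$\sigma\Big(t+\frac{39}{20t}-\frac{167}{60}\Big)\ge\sigma\Big(2\sqrt{\frac{39}{20}}-\frac{167}{60}\Big)\ge0.$$

This proves (10). □

## References

Biau, G., Devroye, L., & Lugosi, G. (2008). On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54(2), 781–790.

Cesa-Bianchi, N., Gentile, C., & Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 1205–1230.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., & Singer, Y. (2006). Online passive-aggressive algorithms. *JMLR*, 7, 551–585.

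Cui, H., Mignacco, F., & Mori, F. (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.

Dasgupta, S., & Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.

Devroye, L., & Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28.

Forster, J., Schmitt, N., Simon, H. U., & Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.

Hanneke, S., & Yang, L. (2021). Toward a general theory of online selective sampling: Trading off mistakes and queries. *AISTATS*.

Helmbold, D., & Panizza, S. (1997). Some label efficient learning results. *COLT*, 218–230.

Li, Y., & Long, P. M. (2002). The relaxed online maximum margin algorithm. *Machine Learning*, 46.

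Lu, J., Zhao, P., & Hoi, S. C. H. (2016). Online Passive-Aggressive Active learning. *Machine Learning*, 103(2), 141–183.

Raj, A., & Bach, F. (2022). Convergence of uncertainty sampling for active learning. *ICML*.

Sabato, S., & Hess, T. (2016). Interactive algorithms: From pool to stream. *COLT*. arXiv:1602.01132.
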